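\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{slln}{Theorem}[section]

\begin{document}
\title[A Short Proof for the Equi-Energy Sampler]{A short proof of convergence of the equi-energy sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In `A note on convergence of the equi-energy sampler' [\emph{Stoch.~Anal.~Appl.} {\bf 26} (2008) 298--312], Andrieu, Jasra, Doucet \& Del Moral gave an $\mathbb{L}_p$ bound and a strong law of large numbers for the equi-energy (EE) sampler with one feeding chain. Their proof expands the iterates of a non-linear kernel and appeals to an ergodic theorem for $U$-statistics. This note gives a short, elementary proof of both statements. The acceptance probability depends on the current state through a single real parameter, and is monotone in that parameter. As a result, the bias can be controlled by checking convergence on a finite grid. Apart from basic probability, only Burkholder's inequality is quoted. The argument needs neither the stability assumption nor the Polish state space of the original theorem, and it applies to any number of feeding chains.
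\end{abstract}

\maketitle

\section{Introduction}

The equi-energy sampler of Kou et al.~(2006) simulates from a probability measure $\pi$ by running a ladder of chains. Each chain may jump to a past state of the chain that feeds it, provided that this state lies in the current energy ring. The transition kernels are therefore random, and so are their invariant measures.

Andrieu et al.~(2008, Theorem 4.1) established two results for a ladder of two chains with uniformly ergodic kernels. The first is an $\mathbb{L}_p$ bound, of order $n^{-1/2}$, on the difference between an ergodic average and the corresponding average of the random invariant measures. The second is a strong law of large numbers (SLLN) for every bounded measurable function. The hard part is to show that the random invariant measures converge to $\pi$.

The purpose of this note is to prove that theorem by a simpler route, which consists of one perturbation inequality, a harmonic sum and the grid argument of the Glivenko--Cantelli theorem. Two of the three original assumptions are not needed, and neither is the restriction to two chains. The algorithm is recalled in Section 2 and the earlier proofs are compared in Section 3. The theorem and its complete proof are in Section 4.

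\section{Notation and Algorithm}

The setting is that of Andrieu et al.~(2008).

\subsection{Notation}

Let $(E,\mathscr{E})$ be a measurable space, $\mathscr{P}(E)$ the set of its probability measures and $\mathcal{B}_b(E)$ the space of bounded measurable real functions, with supremum norm $\|\cdot\|_\infty$. For a measure $\mu$ and a kernel $K$ we write $\mu(f)=\int f\,d\mu$, $K(f)(x)=\int K(x,dy)f(y)$ and $\mu K(f)=\mu(K(f))$. The Dirac mass at $x$ is $\delta_x$, the indicator of $A$ is $\mathbb{I}_A$, and $a\wedge b=\min\{a,b\}$.

\subsection{Algorithm}

Let $\pi_1,\dots,\pi_r\in\mathscr{P}(E)$, with $\pi_r=\pi$, have densities with respect to a common reference measure; the densities are denoted by the same symbols. Let $K_i$ be a Markov kernel with $\pi_iK_i=\pi_i$. The energy rings are the sets of a measurable partition $E_1,\dots,E_d$ of $E$, with $\pi_i(E_j)>0$ for all $i,j$.

For $\mu\in\mathscr{P}(E)$, $x\in E_j$ and $i\geq 2$, put
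\[
\mu_x(A):=\frac{\mu(A\cap E_j)}{\mu(E_j)},\qquad
\alpha_i(x,z):=1\wedge\frac{\pi_i(z)\pi_{i-1}(x)}{\pi_i(x)\pi_{i-1}(z)}.
\]
If $\mu(E_j)=0$ we take $\mu_x=\delta_x$, so that no jump is made within an empty ring. An expression $1\wedge(a/b)$ is read as $1$ when $b=0$.

Fix $\epsilon\in[0,1]$. The non-linear kernel $K_{\mu,i}$ acts as follows. With probability $\epsilon$, a point $z\sim\mu_x$ is proposed, and it replaces $x$ with probability $\alpha_i(x,z)$. Then, in every case, one step of $K_i$ is taken. In symbols,
\begin{equation}\label{eq:kernel}
K_{\mu,i}(f)(x)=K_i(f)(x)+\epsilon\int_E\mu_x(dz)\,\alpha_i(x,z)\big[K_i(f)(z)-K_i(f)(x)\big].
\end{equation}
This is the kernel $(1-\epsilon)K_i+\epsilon Q_{\mu_x,i}$ of Andrieu et al.~(2008), with the swap written out. We also set $K_{\mu,1}:=K_1$, whatever $\mu$ may be.

The measure $\pi_i(dx)(\pi_{i-1})_x(dz)\alpha_i(x,z)$ is carried by the sets $E_j\times E_j$, where it has the symmetric density $[\pi_i(x)\pi_{i-1}(z)\wedge\pi_i(z)\pi_{i-1}(x)]/\pi_{i-1}(E_j)$. The bracket in (\ref{eq:kernel}) is antisymmetric, and so
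\begin{equation}\label{eq:inv}
\pi_iK_{\pi_{i-1},i}=\pi_i .
\end{equation}

The sampler generates processes $\{X_n^i\}_{n\geq 0}$, $1\leq i\leq r$, with empirical measures
\[
S_n^i:=\frac{1}{n+1}\sum_{m=0}^n\delta_{X_m^i}.
\]
Fix starting points $x_0^1,\dots,x_0^r$ and burn-in lengths $N_1,\dots,N_{r-1}$, and write $N_{1:i}=N_1+\dots+N_i$, $N_{1:0}=0$. At each time $n$ the chains are updated in the order $i=1,\dots,r$. If $n\leq N_{1:i-1}$ then $X_n^i=x_0^i$. Otherwise, given everything generated so far,
\begin{equation}\label{eq:alg}
X_n^i\sim K_{S_n^{i-1},i}(X_{n-1}^i,\cdot).
\end{equation}
Expectation for this process is written $\mathbb{E}$, and $\mathscr{G}_n$ is the $\sigma$-field generated by all the chains up to time $n$.

\section{Discussion of the Previous Proofs}

Write $\omega_i(\mu)$ for the invariant probability measure of $K_{\mu,i}$. Under uniform ergodicity, $\omega_i(\mu)$ is continuous in $\mu$ for the total variation distance, as long as $\mu$ charges every ring. However, an empirical measure does not in general converge in that distance. The existing proofs differ mainly in how they get around this obstacle.

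\subsection{Theorem 4.1 of Andrieu et al.~(2008)}

Here $\omega_2(S_m^1)$ is approximated by the $q$-th iterate of $K_{S_m^1,2}$. An induction on $q$ expresses this iterate through von Mises statistics of order up to $q$, summed over all sequences of rings. Their convergence is deduced from the $U$-statistic ergodic theorem of Aaronson et al.~(1996), together with a coupling to a stationary chain. The $\mathbb{L}_p$ bound rests on separate estimates for the Poisson equation, drawn from a companion report. Andrieu et al.~(2011) apply the same method to two geometrically ergodic chains without rings.

\subsection{Theorem 2.11 of Fort et al.~(2011)}

This result derives weak convergence of the invariant measures from weak convergence of the kernels, under an equicontinuity condition on a Polish space. It gives an SLLN for any number of chains without rings. Schreck et al.~(2013, Theorem 3.3) extend the analysis to smoothed, possibly adaptive, rings, and assume no deterministic lower bound on their empirical masses. Both papers allow geometric ergodicity and unbounded functions, which are not considered here. On the other hand, they require Feller kernels, continuous densities and continuous test functions, so they do not contain the theorem of Andrieu et al.~(2008). Hua \& Kou (2011) treat countable state spaces.

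\subsection{Lemma 2 of Atchad\'e \& Wang (2015)}

The work closest to ours concerns the sampler without rings. Atchad\'e (2010, Section 3.4 and Lemma 4.3) applies the difference between the simulated and limiting kernels to the solution of the limiting Poisson equation. He views the result as a random field indexed by $x$, and uses the regularity of $\alpha_i(x,\cdot)$ as a function of the energy of $x$. Atchad\'e \& Wang (2015) bound the supremum of such a field by an entropy integral, and obtain a rate for the marginal laws. They assume a sub-Gaussian inequality for the feeding chain, along with continuity and a tail condition on the density ratio.

The idea of controlling this supremum is thus theirs. Our observation is that, by monotonicity, it tends to zero as soon as the feeding chain obeys the SLLN, with no further hypothesis.

\section{Ergodicity Results}

\subsection{Assumptions}

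Andrieu et al.~(2008) work under the following conditions. \emph{Only (A2) is used in this note.}
\begin{itemize}
\item[({\bf A1})] (\emph{Stability}) For some $\theta>0$, almost surely $S_n^i(E_j)\geq\theta$ for all $i<r$, $j\leq d$ and $n\geq N_{1:i}$.
\item[({\bf A2})] (\emph{Minorization}) For each $i$ there are $\phi_i\in(0,1]$ and $\nu_i\in\mathscr{P}(E)$ such that $K_i(x,\cdot)\geq\phi_i\nu_i$ for all $x\in E$.
\item[({\bf A3})] (\emph{State space}) $E$ is Polish.
\end{itemize}

\subsection{Discussion of Assumptions}

It is important to avoid (A1), since it cannot hold together with (A2) when $d\geq 2$. Indeed, choose $j$ with $\nu_1(E_j)>0$. With probability at least $(\phi_1\nu_1(E_j))^n$, all of $X_1^1,\dots,X_n^1$ lie in $E_j$, and then $S_n^1$ gives mass at most $1/(n+1)$ to every other ring.

Assumption (A2) is used as follows. A transition of $K_{\mu,i}$ ends with a step of $K_i$, so for every $\mu$ and every $\epsilon\in[0,1]$,
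\[
R_{\mu,i}(x,\cdot):=K_{\mu,i}(x,\cdot)-\phi_i\nu_i
\]
is a non-negative kernel of total mass $1-\phi_i$. A probability measure $\omega$ is invariant for $K_{\mu,i}$ exactly when $\omega=\phi_i\nu_i+\omega R_{\mu,i}$. Iteration shows that this equation has the unique solution
\begin{equation}\label{eq:omega}
\omega_i(\mu)=\phi_i\sum_{k\geq 0}\nu_iR_{\mu,i}^k\in\mathscr{P}(E).
\end{equation}
In particular $\omega_1\equiv\pi_1$ and, by (\ref{eq:inv}), $\omega_i(\pi_{i-1})=\pi_i$ for $i\geq 2$.

\subsection{SLLN}

For $n\geq N_{1:r-1}$, define
\[
S_{n,r}^{\omega}:=\frac{1}{n-N_{1:r-1}+1}\sum_{m=N_{1:r-1}}^n\omega_r(S_m^{r-1}).
\]

\subsubsection{Strategy of the Proof}

As in Andrieu et al.~(2008), the error $S_n^r-\pi_r$ is split into a fluctuation $S_n^r-S_{n,r}^\omega$ and a bias $S_{n,r}^\omega-\pi_r$.

In Step 1 the Poisson equation is solved by the geometric series of the residual kernel, a classical device of regeneration theory (Nummelin 1984). This gives a perturbation inequality that serves for both terms. Step 2 bounds the fluctuation by the usual martingale decomposition for adaptive chains (Andrieu \& Moulines 2006). As in Laitinen \& Vihola (2026), only the accumulated change of the kernels matters; counting it ring by ring makes (A1) unnecessary. Step 3 treats the bias by the grid argument for monotone functions, familiar from P\'olya (1920) and the Glivenko--Cantelli theorem.

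We quote Burkholder's inequality (Hall \& Heyde 1980, Theorem 2.10) in the following form. For each $p\geq 1$ there is $c_p<\infty$ such that martingale differences $D_1,\dots,D_L$ bounded by a constant $b$ satisfy
\begin{equation}\label{eq:burk}
\mathbb{E}\big[|D_1+\dots+D_L|^p\big]^{1/p}\leq c_p\,b\sqrt{L}.
\end{equation}
(The range $p<2$ follows from $p=2$ by Jensen's inequality.)

\subsubsection{Main Result}

Theorem 4.1 of Andrieu et al.~(2008) is the case $r=2$ of the following, with (A1) added for the first statement and (A1), (A3) for the second.

\begin{slln}
Assume (A2), and let $r\geq 1$. For every $p\geq 1$ there is $B_p<\infty$ such that, for all $n\geq N_{1:r-1}$ and $f\in\mathcal{B}_b(E)$,
\begin{equation}\label{eq:Lp}
\mathbb{E}\Big[\big|[S_n^r-S_{n,r}^{\omega}](f)\big|^p\Big]^{1/p}\leq\frac{B_p\|f\|_\infty}{(n-N_{1:r-1}+1)^{1/2}}.
\end{equation}
Moreover, for every $f\in\mathcal{B}_b(E)$,
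\begin{equation}\label{eq:slln}
S_n^r(f)\longrightarrow\pi_r(f)\qquad\text{almost surely.}
\end{equation}
\end{slln}

\begin{proof}
Take $\|f\|_\infty\leq 1$. We drop the index $r$ from $X_m^r$, $K_{\mu,r}$, $R_{\mu,r}$, $\omega_r$, $\alpha_r$, $\phi_r$ and $\nu_r$, and write $S_m=S_m^{r-1}$, $N=N_{1:r-1}$ and $L=n-N+1$. When $r=1$, nothing depends on $S_m$.

\medskip
\noindent\emph{Step 1: the Poisson equation.}
Put $g_\mu:=\sum_{k\geq 0}R_\mu^k(f)$. Then $\|g_\mu\|_\infty\leq 1/\phi$, and $\omega(\mu)(f)=\phi\nu(g_\mu)$ by (\ref{eq:omega}). Hence the identity $g_\mu=f+R_\mu(g_\mu)$ reads
\begin{equation}\label{eq:poisson}
f-\omega(\mu)(f)=g_\mu-K_\mu(g_\mu).
\end{equation}
The same identity gives $g_\mu-g_\xi=R_\mu(g_\mu-g_\xi)+[K_\mu-K_\xi](g_\xi)$ for $\mu,\xi\in\mathscr{P}(E)$. Since $R_\mu$ has mass $1-\phi$,
\begin{equation}\label{eq:pert}
\phi\,\|g_\mu-g_\xi\|_\infty\leq\big\|[K_\mu-K_\xi](g_\xi)\big\|_\infty .
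\end{equation}

\medskip
\noindent\emph{Step 2: the fluctuation.}
Write $g_m=g_{S_m}$. By (\ref{eq:alg}), the variables
\[
D_m:=g_m(X_m)-K_{S_m}(g_m)(X_{m-1}),\qquad m>N,
\]
are martingale differences for $\{\mathscr{G}_m\}$, and $|D_m|\leq 2/\phi$. By (\ref{eq:poisson}),
\[
f(X_{m-1})-\omega(S_m)(f)=D_m+\big[g_{m-1}(X_{m-1})-g_m(X_m)\big]+[g_m-g_{m-1}](X_{m-1}).
\]
Sum over $N<m\leq n$ and add $f(X_n)-\omega(S_N)(f)$. The middle term telescopes, leaving
\begin{equation}\label{eq:sum}
\Big|\sum_{m=N}^n\big[f(X_m)-\omega(S_m)(f)\big]\Big|
\leq\Big|\sum_{m=N+1}^nD_m\Big|+2+\frac{2}{\phi}+\sum_{m=N+1}^n\|g_m-g_{m-1}\|_\infty .
\end{equation}

The last sum is zero if $r=1$. Otherwise, suppose that $X_m^{r-1}$ is the $k$-th point of the feeding chain to fall in the ring $E_j$. Then $(S_m)_x=(S_{m-1})_x$ for $x\notin E_j$, while
\[
(S_m)_x-(S_{m-1})_x=\frac1k\big[\delta_{X_m^{r-1}}-(S_{m-1})_x\big]\qquad\text{for }x\in E_j,
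\]
even when $k=1$. So (\ref{eq:kernel}) and (\ref{eq:pert}) give $\|g_m-g_{m-1}\|_\infty\leq 4/(\phi^2k)$. The sum has fewer than $L$ terms and each pair $(j,k)$ occurs at most once. Thus, on every path,
\[
\sum_{m=N+1}^n\|g_m-g_{m-1}\|_\infty\leq\frac{4d}{\phi^2}\sum_{k=1}^L\frac1k\leq\frac{8d}{\phi^2}\sqrt{L}.
\]
Finally, $S_n^r(f)$ differs from $L^{-1}\sum_{m=N}^nf(X_m)$ by at most $2N/(n+1)\leq 2N/L$. Dividing (\ref{eq:sum}) by $L$ and applying (\ref{eq:burk}) proves (\ref{eq:Lp}), with
\[
B_p=\frac{2(c_p+1)}{\phi}+\frac{8d}{\phi^2}+2(N+1).
\]
The fourth moments of $[S_n^r-S_{n,r}^\omega](f)$ are therefore summable in $n$, so this quantity tends to $0$ almost surely.

\medskip
\noindent\emph{Step 3: the bias.}
We prove (\ref{eq:slln}) by induction on $r$. For $r=1$ it follows from Step 2, as $S_{n,1}^\omega=\pi_1$. Let $r\geq 2$ and $\eta=\pi_{r-1}$. The first $r-1$ chains form a sampler of the same kind, so we may assume that
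\begin{equation}\label{eq:ih}
S_m(u)\longrightarrow\eta(u)\quad\text{almost surely, for each }u\in\mathcal{B}_b(E).
\end{equation}
We claim that, for each $u\in\mathcal{B}_b(E)$, this implies
\begin{equation}\label{eq:unif}
\sup_{x\in E}\big|[S_m-\eta]\big(u\,\alpha(x,\cdot)\big)\big|\longrightarrow 0\quad\text{almost surely.}
\end{equation}

By linearity, take $u\geq 0$. Where $\pi_r(x)=0$ we have $\alpha(x,\cdot)\equiv 1$, and (\ref{eq:ih}) applies directly. For every other $x$, $\alpha(x,\cdot)=a_t$ with $t=\pi_{r-1}(x)/\pi_r(x)$, where
\[
a_t(z):=1\wedge\frac{t\,\pi_r(z)}{\pi_{r-1}(z)}\quad(0\leq t<\infty),\qquad a_\infty:=\lim_{t\to\infty}a_t .
\]
Both $t\mapsto S_m(ua_t)$ and $t\mapsto\eta(ua_t)$ are non-decreasing on $[0,\infty]$, and the latter is continuous by dominated convergence. Given $\gamma>0$, choose a deterministic grid $0=t_0<\dots<t_q=\infty$ such that $\eta(ua_t)$ increases by at most $\gamma$ on each $[t_{l-1},t_l]$. Comparing $t$ with its two neighbours in the grid,
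\[
\sup_{t\in[0,\infty]}\big|[S_m-\eta](ua_t)\big|\leq\gamma+\max_{0\leq l\leq q}\big|[S_m-\eta](ua_{t_l})\big| .
\]
The maximum tends to $0$ almost surely by (\ref{eq:ih}). Letting $\gamma\to 0$ along a sequence proves (\ref{eq:unif}).

Now let $h=K_r(g_\eta)$, which is a non-random bounded function. For $x\in E_j$ and $\mu(E_j)>0$, equation (\ref{eq:kernel}) says that
\[
K_\mu(g_\eta)(x)=h(x)+\epsilon\,\frac{\mu\big(h\,\mathbb{I}_{E_j}\alpha(x,\cdot)\big)-h(x)\,\mu\big(\mathbb{I}_{E_j}\alpha(x,\cdot)\big)}{\mu(E_j)} .
\]
Take $\mu=S_m$. Almost surely, the denominator tends to $\eta(E_j)>0$ by (\ref{eq:ih}). The numerator is bounded and converges uniformly in $x$ to its value at $\mu=\eta$, by (\ref{eq:unif}) with $u=h\,\mathbb{I}_{E_j}$ and $u=\mathbb{I}_{E_j}$. As there are finitely many rings and $\omega(\eta)=\pi_r$, inequality (\ref{eq:pert}) yields
\[
|\omega(S_m)(f)-\pi_r(f)|=\phi\,|\nu(g_{S_m}-g_\eta)|\leq\big\|[K_{S_m}-K_\eta](g_\eta)\big\|_\infty\longrightarrow 0
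\]
almost surely. The Ces\`aro averages $S_{n,r}^\omega(f)$ therefore tend to $\pi_r(f)$, and Step 2 gives (\ref{eq:slln}).
\end{proof}

\noindent\emph{\textbf{Remark 1}. The right-hand side of (\ref{eq:pert}), with $\xi=\pi_{r-1}$, involves one step of the random kernel applied to one non-random function. This is why no products of empirical measures, and hence no $U$-statistics, have to be analyzed. The only property required of the feeding chain is (\ref{eq:ih}), which is also the conclusion for the chain that is fed. Further feeding chains thus need no extra argument.}

\medskip
\noindent\emph{\textbf{Remark 2}. Rule (\ref{eq:alg}) follows Figure 1 of Andrieu et al.~(2008), whereas their proof draws $X_m$ using $S_{m-1}$. The theorem holds for that convention too. In Step 2, set $D_m=g_{m-1}(X_m)-K_{S_{m-1}}(g_{m-1})(X_{m-1})$. Then
\[
f(X_{m-1})-\omega(S_{m-1})(f)=D_m+\big[g_{m-1}(X_{m-1})-g_m(X_m)\big]+[g_m-g_{m-1}](X_m).
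\]
Summing and adding $f(X_n)-\omega(S_n)(f)$ gives (\ref{eq:sum}) again, and the rest is unchanged.}

\vspace{0.15in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Aaronson}, J., {\sc Burton}, R., {\sc Dehling}, H., {\sc Gilat}, D., {\sc Hill}, T. \& {\sc Weiss}, B.~(1996). Strong laws for $L$- and $U$-statistics. {\it Trans. Amer. Math. Soc.}, {\bf 348}, 2845--2866.
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2008). A note on convergence of the equi-energy sampler. {\it Stoch. Anal. Appl.}, {\bf 26}, 298--312. arXiv:0711.0164.
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2011). On nonlinear Markov chain Monte Carlo. {\it Bernoulli}, {\bf 17}, 987--1014.
\item {\sc Andrieu}, C. \& {\sc Moulines}, E.~(2006). On the ergodicity properties of some adaptive MCMC algorithms. {\it Ann. Appl. Probab.}, {\bf 16}, 1462--1505.
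\item {\sc Atchad\'e}, Y. F.~(2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. {\it Ann. Appl. Probab.}, {\bf 20}, 841--868.
\item {\sc Atchad\'e}, Y. F. \& {\sc Wang}, Y.~(2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. {\it J. Appl. Probab.}, {\bf 52}, 811--825. arXiv:1207.6779.
\item {\sc Fort}, G., {\sc Moulines}, E. \& {\sc Priouret}, P.~(2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. {\it Ann. Statist.}, {\bf 39}, 3262--3289.
\item {\sc Hall}, P. \& {\sc Heyde}, C. C.~(1980). {\it Martingale Limit Theory and Its Application}. Academic Press: New York.
\item {\sc Hua}, X. \& {\sc Kou}, S. C.~(2011). Convergence of the equi-energy sampler and its application to the Ising model. {\it Statist. Sinica}, {\bf 21}, 1687--1711.
\item {\sc Kou}, S. C., {\sc Zhou}, Q. \& {\sc Wong}, W. H.~(2006). Equi-energy sampler with applications in statistical inference and statistical mechanics (with discussion). {\it Ann. Statist.}, {\bf 34}, 1581--1619.
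\item {\sc Laitinen}, P. \& {\sc Vihola}, M.~(2026). An invitation to adaptive Markov chain Monte Carlo convergence theory. {\it Electron. J. Probab.}, {\bf 31}, 1--22. arXiv:2408.14903.
\item {\sc Nummelin}, E.~(1984). {\it General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press: Cambridge.
\item {\sc P\'olya}, G.~(1920). \"Uber den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem. {\it Math. Z.}, {\bf 8}, 171--181.
\item {\sc Schreck}, A., {\sc Fort}, G. \& {\sc Moulines}, E.~(2013). Adaptive equi-energy sampler: convergence and illustration. {\it ACM Trans. Model. Comput. Simul.}, {\bf 23}. arXiv:1207.0662.
\end{list}

\end{document}
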